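\documentclass[10pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}

\begin{document}
\sloppy

\title[Sums of regression residuals under multiple ordering]{An elementary proof of the limit theorem for sums of regression residuals under multiple ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\sc Abstract}

Chebunin and Kovalevskii found the joint Gaussian limit of the partial sum processes of least squares residuals when one sample is sorted by several variables. We give a short proof of their theorem. As in their work, the observations are independent and identically distributed, each sorting variable is uniform on $[0,1]$, and the regressors have a finite non-degenerate matrix of second moments. The errors are centered, have finite positive variance and are independent of the regressors and the sorting variables. Their assumption of a copula density is not needed. Tightness holds because each residual process is an ordinary random walk minus a H\"older function whose H\"older constant is bounded in mean square. The limit is then identified by the central limit theorem for random vectors. The proof uses no entropy bounds and no limit theorems for empirical processes or concomitants.

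\medskip

\noindent{\bf Keywords:} regression residuals, concomitants, copula, tightness, orthogonal projection.

\section{Introduction}

A linear regression model can be checked by sorting the observations and adding up the residuals in that order. If the model is wrong, the sums may drift away from zero. A drift that is invisible under one ordering can be plain under another, so it is useful to examine several orderings together. A test of this kind requires the joint limit law of the resulting processes.

MacNeill (1978) and Bischoff (1998) obtained limit processes for sums of residuals under deterministic designs. For random regressors, Stute (1997) studied the sum of the residuals over the observations whose regressor lies below a threshold. Heindl (2022) compared the two settings. Kovalevskii (2020) treated ordering by one random variable, using the functional central limit theorem of Davydov and Egorov (2000) for induced order statistics.

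Chebunin and Kovalevskii (2021, Theorem 2) proved joint convergence for several orderings. They construct brackets for a multiparameter marked empirical field and apply the theorem of Ossiander (1987). They then pass from the field to sums of concomitants, and use the uniform convergence of empirical Lorenz curves to account for the estimated parameter. Two later works obtain related joint limits under stronger moment assumptions. Perko (2025) considers random walks that share their increments up to a permutation, the increments having a finite fourth moment. Peterlin (2026) considers projected residuals in mixed models whose errors are Gaussian or have bounded fourth moments.

We prove the theorem of Chebunin and Kovalevskii under their second moment assumptions, without the random field. Tightness can be checked for one ordering at a time. The residual vector is the error vector minus its projection onto the span of the regressors. The sorted errors form an ordinary random walk. The projection has bounded mean square length, and the Cauchy--Schwarz inequality then controls its partial sums in every order. Once tightness is known, we may move a time point $t$ to the value of the empirical distribution function at $t$. There the sorting disappears, and the classical central limit theorem applies.

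The ingredients are known, and our contribution is the way they are combined. The description of residual sums by projections, in the space of functions with square integrable derivative, is due to Bischoff (2002); see also Bischoff and Somayasa (2009). The linear expansion of threshold sums is that of Stute (1997). Chebunin and Kovalevskii note that the sorted errors are independent and identically distributed. Following Davydov and Egorov, they also use a random change of time, but they obtain tightness for threshold sums and transfer it to sorted sums. We obtain it directly for sorted sums, and so need threshold sums at finitely many points only.

Section 2 states two elementary lemmas on sorted sums, and Section 3 states the theorem. All proofs are in Section 4. Section 5 comments on the use of the result in testing and on the scope of the method.

\section{Induced order statistics}

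Let ${\bf X}_i=(X_{i1},\ldots,X_{id})$, $i\ge1$, be independent and identically distributed (i.i.d.) random vectors whose coordinates are uniform on $[0,1]$. The dependence between the coordinates is arbitrary. Put
\[
F_n^{(j)}(t)=\frac1n\sum_{i=1}^n{\bf 1}(X_{ij}\le t),\qquad t\in[0,1],\quad j=1,\ldots,d.
\]

For each $j$ the values $X_{1j},\ldots,X_{nj}$ are a.s.\ distinct. Given $v\in\mathbb{R}^n$, sort the pairs $(X_{ij},v_i)$, $i\le n$, so that the first entries increase. The second entries, denoted by $v^{(j)}_1,\ldots,v^{(j)}_n$, are the induced order statistics (concomitants). Let $S_n^{(j)}v$ be the piecewise linear function on $[0,1]$ with nodes
\[
\left(\frac kn,\ \frac1{\sqrt n}\sum_{i=1}^k v_i^{(j)}\right),\qquad k=0,1,\ldots,n.
\]
It depends linearly on $v$. We write $\|\cdot\|$ for the Euclidean norm and $w(f,\delta)=\sup_{|t-s|\le\delta}|f(t)-f(s)|$ for the modulus of continuity.

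The first lemma holds sample by sample, so $v$ may depend on the data in any way.

\medskip

{\bf Lemma 1} {\em For all $v\in\mathbb{R}^n$, $\delta>0$ and $t\in[0,1]$,}
\begin{equation}\label{holder}
w(S_n^{(j)}v,\delta)\le\|v\|\sqrt\delta,
\end{equation}
\begin{equation}\label{unsort}
(S_n^{(j)}v)\bigl(F_n^{(j)}(t)\bigr)=\frac1{\sqrt n}\sum_{i=1}^n{\bf 1}(X_{ij}\le t)\,v_i .
\end{equation}

\medskip

Weak convergence in $C([0,1],\mathbb{R}^d)$ with the uniform metric is denoted by $\Rightarrow$. We use two textbook facts about it (Billingsley, 1999, Sections 5 and 7). First, a sequence of real continuous processes $Y_n$ with $Y_n(0)=0$ is tight if and only if
\begin{equation}\label{tight}
\lim_{\delta\to0}\limsup_{n\to\infty}{\bf P}\bigl(w(Y_n,\delta)>a\bigr)=0\quad\text{for every }a>0.
\end{equation}
Second, by Prokhorov's theorem, a tight sequence whose finite-dimensional distributions converge has a weak limit. This limit is a continuous process with the limiting finite-dimensional distributions.

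The second lemma amounts to the tightness of an ordinary random walk, which is part of Donsker's theorem. We include the standard argument for completeness.

\medskip

{\bf Lemma 2} {\em Let $\varepsilon_1,\varepsilon_2,\ldots$ be i.i.d.\ with mean $0$ and variance $1$, and independent of $\{{\bf X}_i\}$. Then $Y_n=S_n^{(j)}(\varepsilon_1,\ldots,\varepsilon_n)^T$ satisfies {\rm(\ref{tight})} for each $j$.}

\section{Main result}

Consider i.i.d.\ rows $({\bf X}_i,\xi_i,\eta_i)$, $i\ge1$. Here ${\bf X}_i$ is as in Section 2, $\xi_i=(\xi_{i1},\ldots,\xi_{ip})$ is a row of regressors, and $\eta_i$ is the response. The vectors ${\bf X}_i$ and $\xi_i$ may be dependent. The hypothesis $H_0$ states that, for some column $\theta\in\mathbb{R}^p$,
\[
\eta_i=\xi_i\theta+\varepsilon_i,\qquad {\bf E}\,\varepsilon_1=0,\qquad 0<\sigma^2={\bf Var}\,\varepsilon_1<\infty,
\]
with $\{\varepsilon_i\}$ independent of $\{({\bf X}_i,\xi_i)\}$.

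For a sample of size $n$, let $\xi$ be the $n\times p$ matrix with rows $\xi_i$, and let $\eta$ and $\varepsilon$ be the columns of responses and errors. Let $\Pi$ be the orthogonal projection of $\mathbb{R}^n$ onto the column space of $\xi$. The vector of least squares residuals is
\[
\widehat\varepsilon=\eta-\Pi\eta .
\]
If $\xi^T\xi$ is invertible, then $\Pi=\xi(\xi^T\xi)^{-1}\xi^T$, and $\widehat\varepsilon=\eta-\xi\widehat\theta$ with the usual estimate $\widehat\theta=(\xi^T\xi)^{-1}\xi^T\eta$. The normalized sums of residuals under the $d$ orderings form the process
\[
\widehat Z_n=\bigl(\widehat Z_n^{(1)},\ldots,\widehat Z_n^{(d)}\bigr),\qquad
\widehat Z_n^{(j)}=\sigma^{-1}S_n^{(j)}\widehat\varepsilon .
\]

Its limit is described by the matrix $G={\bf E}\,\xi_1^T\xi_1$ and the induced generalized Lorenz curves
\[
L^{(j)}(t)=\int_0^t{\bf E}(\xi_1\mid X_{1j}=x)\,dx={\bf E}\,\xi_1{\bf 1}(X_{1j}\le t).
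\]

The following statement is Theorem 2 of Chebunin and Kovalevskii (2021), with $d=d_1$ and $p=d_2-1$ in their notation, except that ${\bf X}_1$ is not required to have a density. The case $d=1$ is Theorem 1 of Kovalevskii (2020).

\medskip

{\bf Theorem 1} {\em Suppose that $H_0$ holds, ${\bf E}\|\xi_1\|^2<\infty$ and $\det G\ne0$. Then $\widehat Z_n\Rightarrow\widehat Z$, where $\widehat Z$ is a continuous centered $d$-dimensional Gaussian process with}
\begin{equation}\label{cov}
{\bf E}\,\widehat Z^{(j)}(s)\widehat Z^{(l)}(t)={\bf P}(X_{1j}\le s,\,X_{1l}\le t)-L^{(j)}(s)G^{-1}\bigl(L^{(l)}(t)\bigr)^T
\end{equation}
{\em for $s,t\in[0,1]$ and $j,l=1,\ldots,d$.}

\section{Proofs}

{\it Proof of Lemma 1}

The function $f=S_n^{(j)}v$ has slope $\sqrt n\,v_k^{(j)}$ on its $k$-th segment, so $\int_0^1(f')^2=\|v\|^2$. The Cauchy--Schwarz inequality gives (\ref{holder}). The observations with $X_{ij}\le t$ occupy the first $nF_n^{(j)}(t)$ places in the $j$-th ordering, which gives (\ref{unsort}). \qed

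\bigskip

{\it Proof of Lemma 2}

Given $\{{\bf X}_i\}$, the sorting is a fixed permutation of i.i.d.\ variables. Hence $Y_n$ has the law of the polygon with nodes $(k/n,T_k/\sqrt n)$, where $T_k=\varepsilon_1+\cdots+\varepsilon_k$. Donsker's theorem now gives the claim, and so does the following direct estimate.

Fix an integer $r\ge1$, put $m=\lceil n/r\rceil$, and cover $[0,1]$ by $r$ consecutive intervals of length $m/n$, starting at $0$. Two points at distance at most $1/r$ lie in the same interval or in adjacent ones. Therefore
\[
{\bf P}\bigl(w(Y_n,1/r)>6a\bigr)\le r\,{\bf P}\Bigl(\max_{k\le m}\frac{|T_k|}{\sqrt n}>2a\Bigr)
\le\frac ra\,{\bf E}\Bigl(\frac{|T_m|}{\sqrt n}-a\Bigr)_+ ,
\]
where the last step is Doob's inequality for the submartingale $(|T_k|/\sqrt n-a)_+$. The variables $T_m/\sqrt n$ have bounded second moments and converge in law to $N/\sqrt r$, with $N$ standard normal. So the right side tends to $(r/a)\,{\bf E}(|N|/\sqrt r-a)_+$. This is at most $3/(ra^4)$, because $(x-a)_+\le x^4/a^3$. Let $r\to\infty$. \qed

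\bigskip

{\it Proof of Theorem 1}

Dividing $\eta$, $\theta$ and $\varepsilon$ by $\sigma$, we may assume that $\sigma=1$. Since $\Pi\xi=\xi$, we have $\widehat\varepsilon=\varepsilon-\Pi\varepsilon$.

\smallskip

{\it Tightness.} The projection $\Pi$ is independent of $\varepsilon$ and has rank at most $p$, so
\begin{equation}\label{trace}
{\bf E}\|\Pi\varepsilon\|^2={\bf E}\,\varepsilon^T\Pi\varepsilon={\bf E}\operatorname{tr}\Pi\le p.
\end{equation}
Inequality (\ref{holder}) with $v=\Pi\varepsilon$ gives
\begin{equation}\label{key}
w(\widehat Z_n^{(j)},\delta)\le w(S_n^{(j)}\varepsilon,\delta)+\|\Pi\varepsilon\|\sqrt\delta .
\end{equation}
By (\ref{trace}), the last term exceeds $a$ with probability at most $p\delta/a^2$. Together with Lemma 2, this shows that each $\widehat Z_n^{(j)}$ satisfies (\ref{tight}). A product of compact sets is compact, so the sequence $\widehat Z_n$ is tight.

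\smallskip

{\it Finite-dimensional distributions.} Fix $j$ and $t$. The law of large numbers gives $F_n^{(j)}(t)\to t$ a.s. By (\ref{tight}) for $\widehat Z_n^{(j)}$, it follows that
\[
\widehat Z_n^{(j)}(t)=\widehat Z_n^{(j)}\bigl(F_n^{(j)}(t)\bigr)+o_{\bf P}(1).
\]
Also $\xi^T\xi/n\to G$ a.s., so $\xi^T\xi$ is invertible with probability tending to one. On this event, (\ref{unsort}) shows that $\widehat Z_n^{(j)}(F_n^{(j)}(t))$ equals
\[
\frac1{\sqrt n}\sum_{i=1}^n{\bf 1}(X_{ij}\le t)\,\varepsilon_i
-\Bigl(\frac1n\sum_{i=1}^n{\bf 1}(X_{ij}\le t)\,\xi_i\Bigr)
\Bigl(\frac{\xi^T\xi}n\Bigr)^{-1}
\Bigl(\frac1{\sqrt n}\sum_{i=1}^n\xi_i^T\varepsilon_i\Bigr).
\]
The first two factors of the product tend a.s.\ to $L^{(j)}(t)$ and $G^{-1}$. The third has mean square norm $\operatorname{tr}G$, so it is bounded in probability. Thus
\[
\widehat Z_n^{(j)}(t)=\frac1{\sqrt n}\sum_{i=1}^n g_i^{(j)}(t)\,\varepsilon_i+o_{\bf P}(1),\qquad
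g_i^{(j)}(t)={\bf 1}(X_{ij}\le t)-L^{(j)}(t)G^{-1}\xi_i^T .
\]

For any finite set of pairs $(j,t)$, the summands form i.i.d.\ vectors. They are centered and square integrable, since $\varepsilon_i$ is independent of $({\bf X}_i,\xi_i)$. The multivariate central limit theorem gives a centered normal limit with covariances
\begin{align*}
{\bf E}\,g_1^{(j)}(s)g_1^{(l)}(t)={}&{\bf P}(X_{1j}\le s,\,X_{1l}\le t)-2L^{(j)}(s)G^{-1}\bigl(L^{(l)}(t)\bigr)^T\\
&+L^{(j)}(s)G^{-1}GG^{-1}\bigl(L^{(l)}(t)\bigr)^T ,
\end{align*}
which is the right side of (\ref{cov}). Together with tightness, this proves that the continuous Gaussian process $\widehat Z$ exists and that $\widehat Z_n\Rightarrow\widehat Z$. \qed

\section{Discussion}

In a test of $H_0$ the variance $\sigma^2$ has to be estimated. Under the assumptions of Theorem 1, the Pythagorean identity, the law of large numbers and (\ref{trace}) give
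\[
\widehat\sigma^2=\frac{\|\widehat\varepsilon\|^2}n=\frac{\|\varepsilon\|^2-\|\Pi\varepsilon\|^2}n\to\sigma^2\quad\text{in probability}.
\]
So the theorem remains true with $\widehat\sigma$ in place of $\sigma$. By the continuous mapping theorem, the omega squared statistic of Chebunin and Kovalevskii, normalized by $\widehat\sigma^2$, converges in law:
\[
\frac1{\widehat\sigma^2}\sum_{j=1}^d\int_0^1\bigl((S_n^{(j)}\widehat\varepsilon)(t)\bigr)^2dt\ \longrightarrow\ \sum_{j=1}^d\int_0^1\bigl(\widehat Z^{(j)}(t)\bigr)^2dt .
\]

Copulas without a density occur already in quadratic regression. Let $U_i$ be uniform on $[-1,1]$ and $\xi_i=(U_i,U_i^2,1)$. Sorting by the first two regressors corresponds to $X_{i1}=(U_i+1)/2$ and $X_{i2}=|U_i|$. The law of this pair is concentrated on two segments, and Theorem 1 covers this case.

The proof is short because the estimate (\ref{key}) reduces everything that must hold uniformly in $t$ to a scalar random walk. It replaces the bracketing construction, Ossiander's theorem, the functional limit theorem for the concomitants of $(\xi_i\varepsilon_i,\varepsilon_i)$ and the uniform law of large numbers for Lorenz curves. The dependence between the orderings enters only through the final covariance calculation. The argument relies on the independence of the errors from the design, which is part of $H_0$. It does not reprove the auxiliary results of Chebunin and Kovalevskii on random fields and general concomitants, since the regression theorem does not need them.

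\end{document}
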